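# Estimating a Survival Probability Faster than the Cube Root Rate with Current Status Data and a Covariate Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a time-dependent covariate can improve the rate, and not only the constant, at which a survival probability is estimated from current status data. We assume coarsening at random, with a known monitoring density that is bounded away from zero and infinity near the time of interest. At every law whose conditional event probabilities stay away from zero and one near that time, the optimal length of a universally valid confidence interval is, up to constants, the value of a stochastic control problem. At almost every time this value is $o(n^{-1/3})$ if and only if the absolutely continuous part of the compensator of the event has density zero there. Suppose the event is the passage through an unobserved threshold of a diffusion marker with bounded drift and bounded, nondegenerate volatility. Then an explicit interval has length $O(n^{-2/5})$ at almost every time, and the minimax rate for a $\beta$-smooth survival function, $\beta\ge1$, is $n^{-2\beta/(4\beta+1)}$. Exposures that are announced in advance produce every exponent between $1/3$ and $1/2$.

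## 1 Introduction

In a current status study each subject is examined once, at a time $C$, and the examination shows only whether the event time $T$ has passed. We observe $n$ independent copies of $(C,\Delta,L^C)$, where $\Delta=1\{T\le C\}$ and $L^C$ is a covariate process stopped at $C$. The parameter of interest is $S(t)=P(T>t)$ at a fixed time $t$.

Without covariates the optimal rate is $n^{-1/3}$ (Groeneboom and Wellner, 1992). Building on van der Laan and Robins (1998), van der Vaart and van der Laan (2006) obtained this rate for time-dependent covariates under coarsening at random. In their limit theorems the covariates affect only a scale constant. The same is true of the later isotonic estimators with baseline covariates of Westling et al. (2020) and Wolock et al. (2024).

Faster rates have been obtained by narrowing the model. For instance, Groeneboom et al. (2010) reach $n^{-2/5}$ when $S$ has two derivatives. For marker data, Tong et al. (2008) fit a parametric threshold model to current status observations. Bagkavos et al. (2025) obtain fast rates for hazards by assuming that a marker carries all information on the risk.

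In this paper we ask whether the covariate process can improve the rate when nothing is assumed about the law of $(T,L)$. It can, even if it leaves the status $\Delta$ thoroughly uncertain. The history of a subject may show that the event cannot occur for a while. An examination during that while is then as good as an examination at $t$. To exploit this, we let the weight function in the estimating equation depend on the history.

We call a confidence interval *valid* if it has the nominal coverage under every law of $(T,L)$. Suppose that the monitoring density is known, and that near $t$ it and the conditional event probabilities are nondegenerate. We prove that the shortest length a valid interval can have at a given law is of the order

$$
\rho_n=\inf_Y\Big\{E(1-Y_t+Y_T)+\Big(\frac1nE\int \dot Y_c^2\,dc\Big)^{1/2}\Big\}. \tag{1.1}
$$

The infimum is over non-anticipating processes with values in $[0,1]$ that vanish outside a fixed neighborhood of $t$. Thus the rate is the cost of being at one at time $t$ and at zero at time $T$, without knowing the future.

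We determine, for almost every $t$, exactly when $\rho_n=o(n^{-1/3})$, and we compute the order of $\rho_n$ in several models. For threshold crossings of a nondegenerate diffusion, an interval that uses no knowledge of the dynamics or of the threshold has length $O(n^{-2/5})$. If the threshold structure is assumed and $S$ has $\beta\ge 1$ derivatives, then the usual rate $n^{-\beta/(2\beta+1)}$ improves to $n^{-2\beta/(4\beta+1)}$, which is minimax.

Two ingredients have a history. Valid intervals from one-sided windows are used by Dümbgen (2003) for monotone regression and by Kim et al. (2021) for current status data without covariates. Cai et al. (2013) benchmark such intervals at a single function. The duality between two-point lower bounds and linear estimators is due to Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). What we add is the identification of the dual with (1.1), and the analysis of (1.1).

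We do not obtain sharp constants or limit distributions. In general the best $Y$ depends on the law, and must be chosen from a working model. A poor choice costs length but not coverage.

Section 2 contains the general theory. Sections 3 and 4 treat threshold models and announced exposures. Section 5 collects the estimates on record times that are used in Section 3.

Throughout, $T$ takes values in $[0,\infty]$, $L$ is cadlag in $\mathbb R^p$, and $\mathcal F_c=\sigma(L^c)$. A process is *adapted* if its value at $c$ is a measurable function of $(c,L^c)$. Coarsening at random means that $C$ has an adapted Lebesgue density $g_c$ given $(T,L)$. The point $t$ is interior to $I=[t_0,t_1]\subset(0,\infty)$, and $\eta\le g_c\le1/\eta$ for all $c\in I$ and all paths. Except in Section 3.4 the function $g$ is known. A *law* is a law of $(T,L)$. We write $F_c$ for an adapted version of $P(T\le c\mid L^c)$, $\bar F_c=1-F_c$, and $\mathbb P_n$ for the empirical measure. The constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on bandwidths, and statements on rates are for large $n$.

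## 2 Separating Processes

If $r$ is adapted, integrable and zero outside $I$, then conditioning on $(T,L)$ gives

$$
E\frac{r_C(1-\Delta)}{g_C}=E\int_0^Tr_c\,dc,\qquad E\frac{r_C\Delta}{g_C}=E\int_T^\infty r_c\,dc. \tag{2.1}
$$

The estimators of van der Vaart and van der Laan (2006) take $r$ deterministic. We take it to be the derivative of a *separating process*. This is a process $Y_s=\int_0^s\dot Y_c\,dc$ with $\dot Y$ adapted, such that almost surely $0\le Y\le1$ and $Y=0$ outside $I$. Its *gap* and *energy* are

$$
b(Y)=E(1-Y_t+Y_T),\qquad e(Y)=E\int_I\dot Y_c^2\,dc .
$$

Then $\rho_n$ is the infimum of $b(Y)+\sqrt{e(Y)/n}$ over all separating processes.

### 2.1 Confidence Intervals

Fix $Y$, a truncation level $M>0$ and $\alpha\in(0,1)$. Let $\tilde Y_s$ be the point of $[0,1]$ nearest to

$$
\int_{[0,s]\cap I}\dot Y_c1\{|\dot Y_c|\le M\}\,dc .
$$

For every covariate path, $\tilde Y$ is absolutely continuous, with an adapted derivative $r$ that vanishes outside $I$ and satisfies $|r|\le M\wedge|\dot Y|$. Define

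$$
\phi_-=-1\{C>t\}\frac{r_C(1-\Delta)}{g_C},\qquad \phi_+=1-1\{C\le t\}\frac{r_C\Delta}{g_C}.
$$

With $s_\pm^2$ the sample variances of $\phi_\pm$, set

$$
J_n=[\mathbb P_n\phi_--w_-,\ \mathbb P_n\phi_++w_+],\qquad 
w_\pm=\sqrt{\frac{2s_\pm^2\log(4/\alpha)}n}+\frac{14M\log(4/\alpha)}{3\eta(n-1)} .
$$

**Theorem 2.1** *For $n\ge2$ the interval $J_n$ contains $S(t)$ with probability at least $1-\alpha$ under every law. Under every law for which $Y$ is a separating process,*

$$
E|J_n|\lesssim b(Y)+\sqrt{e(Y)/n}+e(Y)/M+M/n,
$$

*with a constant that depends only on $\alpha$ and $\eta$. In particular, for every given law there is a valid interval with $E|J_n|\lesssim\rho_n$ under that law.*

*Proof.* By (2.1) and because $\tilde Y_t-\tilde Y_T\le1$, under every law

$$
E\phi_-=E(\tilde Y_t-\tilde Y_T)1\{T>t\}\le S(t)\le 1-E(\tilde Y_t-\tilde Y_T)1\{T\le t\}=E\phi_+ .
$$

Theorem 4 of Maurer and Pontil (2009) concerns i.i.d. variables in $[0,1]$ with sample variance $s^2$. It states that, with probability at least $1-\delta$, their expectation exceeds their average by at most

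$$
\sqrt{2s^2\log(2/\delta)/n}+7\log(2/\delta)/(3(n-1)).
$$

Each of $\phi_\pm$ ranges over an interval of length $2M/\eta$. Applying the inequality to $\phi_+$ and $-\phi_-$ with $\delta=\alpha/2$ gives the coverage.

If $Y$ is a separating process, then $\sup|\tilde Y-Y|\le\int\dot Y^2/M$. Hence

$$
E\phi_+-E\phi_-=E(1-\tilde Y_t+\tilde Y_T)\le b(Y)+2e(Y)/M .
$$

Since $\operatorname{var}\phi_\pm\le e(Y)/\eta$, the bound on the length follows. For the last assertion take $Y$ nearly optimal and $M=\sqrt{ne(Y)}$. ∎

### 2.2 Lower Bound

The converse is proved for laws under which the covariates do not nearly reveal the status:

$$
\eta\le F_c\le1-\eta\quad\text{almost surely, for every }c\in I. \tag{2.2}
$$

For such laws the variance $\sigma^2$ in Theorem 3.1 of van der Vaart and van der Laan (2006) is positive.

**Theorem 2.2** *Let $P$ satisfy (2.2) and let $\alpha<1/3$. Let $J_n$ be any interval with coverage at least $1-\alpha$ under all laws that have the same marginal distribution of $L$ as $P$. Then, for every $n$,*

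$$
P(|J_n|\ge c_0\rho_n)\ge1-3\alpha,
$$

*where $c_0>0$ depends only on $\alpha,\eta,I$ and $t$.*

*Proof.* Let $Q$ range over the laws with the given marginal, and put $\Phi^Q_c=Q(T\le c\mid L^c)-F_c$. Consider the Hilbert space of adapted processes with norm

$$
\|\Phi\|_w^2=E\int_0^\infty\Phi_c^2w_c\,dc,\qquad w_c=\frac{g_c}{F_c\bar F_c+1/n}.
$$

Define

$$
z_n=\sup\{Q(T=t):\|\Phi^Q\|_w^2\le1/n\}.
$$

Thus $z_n$ measures the largest atom that can be placed at $t$ without being noticed. We show (1) that the length is at least a multiple of $z_n$, and (2) that $\rho_n\lesssim z_n$.

(1). The law of $(C,L^C)$ is the same under $P$ and $Q$. Given this pair, $\Delta$ is Bernoulli with parameter $F_C$ or $F_C+\Phi^Q_C$, respectively.

Write $v=p(1-p)$. The squared Hellinger distance between the Bernoulli laws with parameters $p$ and $p+x$ is at most $\min(2|x|,x^2/v)$. Considering $v\ge1/n$ and $v<1/n$ separately, we bound this by $2x^2/(v+1/n)+2/n$. So if $\|\Phi^Q\|_w^2\le1/n$, the squared Hellinger distance between the laws of one observation is at most $4/n$.

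Choose such a $Q$ with $Q(T=t)\ge z_n/2$, and let

$$
Q_1=(1-\alpha^2/16)P+(\alpha^2/16)Q .
$$

By convexity of the squared Hellinger distance, the samples under $P$ and $Q_1$ are within total variation distance $\alpha/2$. Let $Q_2$ be obtained from $Q_1$ by moving the atom at $t$ to $t+\varepsilon$. For small $\varepsilon$ the samples under $Q_1$ and $Q_2$ are within distance $n\varepsilon/\eta$. The values of $S(t)$ under $Q_1$ and $Q_2$ do not depend on $\varepsilon$, and they differ by at least $\alpha^2z_n/32$. Letting $\varepsilon\downarrow0$, we see that $J_n$ contains both values with $P$-probability at least $1-3\alpha$.

(2). First let $Q$ be the law of $(T\vee t,L)$. Then $Q(T=t)\ge\eta$ and $\Phi^Q_c=-F_c1\{c<t\}$. For $c<t$ we have $\bar F_c\ge E(\bar F_t\mid\mathcal F_c)\ge\eta$, whence $\|\Phi^Q\|_w^2\le1/\eta$. Mixing this $Q$ into $P$ with weight $\sqrt{\eta/n}$ shows that

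$$
z_n\ge\eta^{3/2}n^{-1/2}. \tag{2.3}
$$

The pairs $(Q(T=t),\Phi^Q)$ form a bounded convex set, whose closure $\mathcal K$ is weakly compact. Put $\lambda=1/(2nz_n)$, and let $(z,\Phi)$ maximize $z-\|\Phi\|_w^2/(2\lambda)$ over $\mathcal K$. We may take $|\Phi|\le1$. Differentiating in the direction of another element of $\mathcal K$ gives, for every $Q$,

$$
Q(T=t)-\langle\Phi,\Phi^Q\rangle_w/\lambda\le z-\|\Phi\|_w^2/\lambda .
$$

Define $U_s=-\lambda^{-1}\int_0^sw_c\Phi_c\,dc$. This process is adapted, bounded, and continuous on $[0,\infty]$. If $Q$ is the law of $(T',L)$, for $T'$ a function of $(T,L)$, then

$$
-\langle\Phi,\Phi^Q\rangle_w/\lambda=E\int\dot U_c(1\{T'\le c\}-1\{T\le c\})\,dc=E(U_T-U_{T'}).
$$

Therefore

$$
P(T'=t)+E(U_T-U_{T'})\le z-\|\Phi\|_w^2/\lambda . \tag{2.4}
$$

Let $V_s=U_s-\min_{u\le s}U_u$. We apply (2.4) three times.

- The choice $T'=T$ gives $\|\Phi\|_w^2\le\lambda z$.
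- Taking for $T'$ the first point of minimum of $U$ on $[0,T]$ gives $EV_T\le z$.
- Take $T'=t$ on $\{T\le t,V_t<1\}$ and $T'=T$ elsewhere. On this event $U_t-U_T\le V_t$, so $E(1-V_t)^+1\{T\le t\}\le z$. Since $V_t$ is $\mathcal F_t$-measurable, (2.2) gives $E(1-V_t)^+\le z/\eta$.

Next, $z\le2z_n$. If not, put $s=2z_n/z<1$ and mix $(z,\Phi)$, with weight $s$, with the point $(P(T=t),0)$. The result is an element of $\mathcal K$ with first coordinate at least $2z_n$. Its second coordinate has squared norm at most $s^2\lambda z=s/n<1/n$. Approximating this element by a law $Q$ contradicts the definition of $z_n$.

Finally, let $\chi$ be the piecewise linear function that is $1$ at $t$ and $0$ outside $I$, and set $Y=\chi\,(V\wedge1)$. This is a separating process with $b(Y)\le z(1+1/\eta)$. We have $|\dot V|\le|\dot U|$, and $w\le2/\eta^2$ on $I$. Hence

$$
e(Y)\lesssim1+\|\Phi\|_w^2/\lambda^2\le1+z/\lambda\le1+4nz_n^2 .
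$$

Together with (2.3) this gives $\rho_n\lesssim z_n$. ∎

### 2.3 The Cube Root Rate

Upper bounds on $\rho_n$ come from constructing processes $Y$. Lower bounds come from the following lemma.

**Lemma 2.3** *Let $\pi=\pi(T,L)$ take values in $[0,1]$ and vanish unless $t<T\le t_1$. Put $m_c=E(\pi1\{T>c\}\mid\mathcal F_c)$ and $\|m\|^2=E\int_t^{t_1}m_c^2\,dc$. Then*

$$
\rho_n\ge E\pi\,\min\{1,\ (\sqrt n\|m\|)^{-1}\}.
$$

*Proof.* Because $1-Y_t+Y_T\ge0$,

$$
b(Y)\ge E\pi(1-Y_t+Y_T)=E\pi+E\int_t^{t_1}\dot Y_cm_c\,dc\ge E\pi-\|m\|\sqrt{e(Y)} .\qquad ∎
$$

**Proposition 2.4** *If $S$ is differentiable at $t$, then $\rho_n\lesssim n^{-1/3}$. If also $S'(t)<0$, then $\rho_n\gtrsim\sqrt{\log n/n}$.*

*Proof.* For the upper bound use the tent $Y_s=(1-|s-t|/h)^+$ with $h=n^{-1/3}$.

For the lower bound take $\pi=\varepsilon(T-t)^{-1}1\{t+\varepsilon<T\le t_1\}$. Partial integration gives $E\pi\sim|S'(t)|\varepsilon\log(1/\varepsilon)$. By Jensen's inequality $\|m\|^2\le E\pi^2(T-t)=\varepsilon E\pi$. Choose $\varepsilon=(n\log n)^{-1/2}$. ∎

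If $S'(t)<0$, then deterministic weights never improve on $n^{-1/3}$. This follows from Lemma 2.3 with the trivial filtration and $\pi=1\{t<T\le t+n^{-1/3}\}$.

To decide when adapted weights do, consider the predictable $\sigma$-field, generated by the sets $(s,u]\times A$ with $t_0\le s<u\le t_1$ and $A\in\mathcal F_s$. On this $\sigma$-field let $\mu$ be the law of $(T,L)$, and let $\nu$ be the product of Lebesgue measure and the law of $L$. Write the Lebesgue decomposition as

$$
d\mu=a\,d\nu+d\mu^\perp .
$$

In martingale language, $a_c=a(c,L)$ is the density of the absolutely continuous part of the compensator (the dual predictable projection) of $1\{T\le c\}$ in the covariate filtration.

**Theorem 2.5** *For every law and Lebesgue almost every $t\in I$ the following holds. If $Ea_t>0$, then $\rho_n\asymp n^{-1/3}$. If $Ea_t=0$, then $\rho_n=o(n^{-1/3})$.*

*Proof.* We may assume that $S$ is differentiable at $t$. Let $N$ be a predictable set with $\nu(N)=0$ and $\mu^\perp(N^c)=0$.

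Suppose that $Ea_t>0$, and that $t$ is a Lebesgue point of $c\mapsto Ea_c1\{a_c\le i\}$ for every integer $i$. Choose $i$ such that this function is positive at $t$. With $h=n^{-1/3}$, let $\pi$ be the indicator of the event

$$
t<T\le t+h,\qquad (T,L)\notin N,\qquad a_T\le i .
$$

Then $E\pi\asymp h$. For $t\le c\le t+h$ and $A\in\mathcal F_c$,

$$
E\pi1\{T>c\}1_A\le i\,\nu\big((c,t+h]\times A\big)\le ihP(A).
$$

Hence $\|m\|^2\le i^2h^3$. Lemma 2.3 and Proposition 2.4 give the first assertion.

For the second, choose finite unions $N_j$ of generating sets with $(\mu+\nu)(N\triangle N_j)\le2^{-j}$. Put $p_j(c)=P((c,L)\in N_j)$, and let $q_j(c)$ be the derivative of $c\mapsto P(t_0<T\le c,\ (T,L)\notin N_j)$, which exists almost everywhere. Then

$$
\int_Ip_j(c)\,dc\le2^{-j},\qquad\int_I(q_j(c)-Ea_c)^+\,dc\le\mu^\perp(N_j^c)\le2^{-j}.
$$

So $p_j(t)\to0$ and $q_j(t)\to0$ for almost every $t$ with $Ea_t=0$.

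We may also assume that $t$ is not an endpoint of any of the intervals that make up the $N_j$. Then, on some time interval $(s,u]$ with $s<t<u$, the set $N_j$ coincides with $(s,u]\times A$ for some $A\in\mathcal F_s$, and $P(A)=p_j(t)$. Let $Y$ be the tent at $t$ with half-width $\varepsilon n^{-1/3}$ on $A$ and half-width $n^{-1/3}/\varepsilon$ on $A^c$. It is adapted for large $n$, and it gives

$$
\limsup_{n\to\infty}n^{1/3}\rho_n\le2\varepsilon|S'(t)|+\frac{2q_j(t)}\varepsilon+\Big(\frac{2p_j(t)}\varepsilon+2\varepsilon\Big)^{1/2}.
$$

Let $j\to\infty$ and next $\varepsilon\downarrow0$. ∎

If $T$ has a conditional density given $L$, as in the Cox model, then $Ea_t=-S'(t)$ for almost every $t$. Under (2.2) the cube root rate is then optimal at almost every $t$ with $S'(t)<0$. At the other extreme, $a=0$ precisely when the events in $(t_0,t_1]$ are confined to a predictable set of times of Lebesgue measure zero. The next two sections show how much can be gained in that case.

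## 3 Threshold Models

Let $L$ be a real-valued marker with continuous paths. Write $\bar L_s=\max_{u\le s}L_u$ for its running maximum and $D=\bar L-L$ for its drawdown. In a threshold model $T=\inf\{s:L_s\ge\xi\}$ (see Lee and Whitmore, 2006). We let the threshold $\xi$ be random and unobserved, and it may depend on $L$ in any way. The only consequence that we use is

$$
D_T=0\quad\text{almost surely on }\{T\in I\}. \tag{3.1}
$$

If the increments of $L$ over a time $\delta$ have size $\delta^H$, then a drawdown $x$ protects the subject for a time of about $x^{1/H}$. We therefore open windows of all dyadic widths around $t$, and close a window when the drawdown becomes too small for it.

Fix $H\in(0,1)$ and $\delta^*>0$ with $[t-2\delta^*,t+2\delta^*]\subset I$. Given a bandwidth $h\le\delta^*/2$, let $\delta_j=2^jh$ for $0\le j\le j_1$, where $j_1$ is the largest index with $\delta_{j_1}\le\delta^*$. Let $I_j=[t-2\delta_j,t+2\delta_j]$. Let $\chi_j$ be the trapezoid that is $1$ on $[t-\delta_j,t+\delta_j]$ and $0$ outside $I_j$. Put

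$$
\tau_j=\inf\{s\in I_j:D_s\le\delta_j^H\},\qquad \inf\emptyset=\infty .
$$

If $D_{t-2\delta_j}\le\delta_j^H$, let $Z^j=0$. Otherwise let

$$
Z^j_s=\Big(1-\frac1{\delta_j}\int_{\tau_j\wedge s}^s\Big(\frac{\delta_j^H}{D_u}\Big)^{4/H}du\Big)^+ .
$$

Finally define

$$
W=\max_{1\le j\le j_1}\chi_jZ^j,\qquad Y=W+(1-W)\chi_0 . \tag{3.2}
$$

Derivatives are taken from the left, and are set to zero where they do not exist. With this convention the interval of Theorem 2.1 is defined for arbitrary cadlag paths.

In Section 5 we show, for the markers considered below, that $W$ is a separating process that vanishes wherever $D$ does, and that

$$
e(W)+\frac1hP(W\not\equiv1\text{ on }I_0)\lesssim\ell h^{-H},\quad E\int|\dot W|\lesssim\ell,\quad E(\bar L_{t+h}-\bar L_{t-h})^2\lesssim\ell h^{1+H}. \tag{3.3}
$$

Here $\ell$ is a constant for diffusions, and a power of $\log(1/h)$ for fractional Brownian motion.

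### 3.1 Diffusion Markers

Let $\mathcal M(\kappa)$ be the set of laws that satisfy (3.1) and the following two conditions. First, relative to some filtration $(\mathcal G_s)$ to which $L$ is adapted,

$$
dL_s=\theta_s\,ds+\sigma_s\,dB_s\ \text{ on }I,\qquad|\theta_s|\le\kappa,\quad1/\kappa\le|\sigma_s|\le\kappa . \tag{3.4}
$$

Here $B$ is a Brownian motion and $\theta,\sigma$ are progressively measurable. They may depend on hidden variables, and no Markov property is assumed. Second,

$$
|S(s)-S(t)|+E|\bar L_s-\bar L_t|\le\kappa|s-t|,\qquad s\in I. \tag{3.5}
$$

Under (3.4) the functions $S$ and $s\mapsto E(\bar L_s-\bar L_{t_0})$ are bounded and monotone on $I$. Hence (3.5) holds for almost every $t$, with some $\kappa$.

For the lower bound we add the condition

$$
P(s<T\le u\mid L)\le\kappa(\bar L_u-\bar L_s),\qquad s<u\text{ in }I. \tag{3.6}
$$

It holds if, above $L_0$, the threshold has a conditional density given $L$ that is bounded by $\kappa$.

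**Theorem 3.1** *Let $J_n$ be the valid interval of Theorem 2.1 for the process (3.2), with $H=1/2$, $h=n^{-2/5}$ and $M=nh$. Then*

$$
\sup_{P\in\mathcal M(\kappa)}E|J_n|\lesssim n^{-2/5}.
$$

*If $P\in\mathcal M(\kappa)$ satisfies (3.6) and $S'(t)<0$, then $\rho_n\asymp n^{-2/5}$.*

*Proof.* By Lemmas 5.1 and 5.2, (3.3) holds with $\ell\lesssim1$, uniformly over $\mathcal M(\kappa)$. We have $Y_t=1$ and $W_T=0$. Therefore $b(Y)=E\chi_0(T)\le4\kappa h$. Since $\dot Y=(1-\chi_0)\dot W+(1-W)\dot\chi_0$, we also have $e(Y)\lesssim h^{-1/2}$. All four terms in Theorem 2.1 are now $O(h)$.

For the lower bound take $\pi=1\{t<T\le t+h\}$, so that $E\pi\asymp h$. By (3.6), Jensen's inequality and (3.3),

$$
\|m\|^2\le\kappa^2h\,E(\bar L_{t+h}-\bar L_t)^2\lesssim h^{5/2}=1/n .
$$

Apply Lemma 2.3. ∎

As an example, let $L$ be standard Brownian motion. Let $\xi$ be independent of $L$, and equal to $0$, to $\infty$, or to a uniform variable on $(0,2)$, each with probability $1/3$. Call this law $P_0$. Then $F_c=1/3+(\bar L_c\wedge2)/6$, so that $1/3\le F_c\le2/3$. The covariate says little about the status of any subject. Nevertheless, by Theorems 2.2 and 3.1, the optimal length of a valid interval at $P_0$ is of the order $n^{-2/5}$.

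### 3.2 Smoothing

The gain persists if $S$ is smooth. For $\beta\ge1$ let $\mathcal M_\beta(\kappa)$ consist of the laws in $\mathcal M(\kappa)$ for which $S$ has Hölder norm of order $\beta$ at most $\kappa$ on $I$. For integer $\beta$ this refers to a Lipschitz derivative of order $\beta-1$.

Let $k$ be a bounded kernel on $[-1,1]$ with integral one and with vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Put $K(x)=\int_{-\infty}^xk$. With $H=1/2$ in (3.2), define

$$
R_s=(1-W_s)K\Big(\frac{s-t}h\Big),\qquad\hat S_n(t)=\mathbb P_n\frac{\dot R_C(1-\Delta)}{g_C}.
$$

With $W$ replaced by zero this would be the ordinary inverse weighted kernel estimator, whose variance is of the order $1/(nh)$. Under (3.1) the factor $1-W$ leaves the expectation unchanged, and it lowers the variance to $O(1/(n\sqrt h))$.

**Theorem 3.2** *Let $\beta\ge1$ and $h=n^{-2/(4\beta+1)}$. Then*

$$
\sup_{P\in\mathcal M_\beta(\kappa)}E\big(\hat S_n(t)-S(t)\big)^2\lesssim n^{-4\beta/(4\beta+1)} .
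$$

*If $\kappa$ is sufficiently large, then no estimator has a maximal risk of smaller order, even if $L$ is known to be Brownian motion.*

*Proof.* By (2.1) and because $W_T=0$,

$$
E\hat S_n(t)=ER_T=EK\Big(\frac{T-t}h\Big)=\int\frac1hk\Big(\frac{s-t}h\Big)S(s)\,ds=S(t)+O(h^\beta).
$$

By (3.3) we have $E\int\dot R^2\lesssim h^{-1/2}$. Hence the risk is at most a multiple of $h^{2\beta}+h^{-1/2}/n$.

For the lower bound we perturb $P_0$, whose survival function is infinitely differentiable on $I$. Let $T(x)$ be the first passage time of $L$ through $x$, with density $f_x(s)=x(2\pi s^3)^{-1/2}e^{-x^2/(2s)}$. Define

$$
p(s,u)=\int_{1/2}^1f_x(s)\,dx\cdot\frac1{\sqrt h}\int_{\sqrt h}^{2\sqrt h}f_v(u-s)\,dv .
$$

If $t-s$ and $u-t$ both lie in $[h/2,h]$, then $p(s,u)\asymp1/h$.

Let $\psi$ be a smooth probability density supported in $[1/2,1]$, and let $\varepsilon=\varepsilon_0h^{\beta-1}$. The function

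$$
q(s,u)=\frac{\varepsilon}{h\,p(s,u)}\,\psi\Big(\frac{t-s}h\Big)\psi\Big(\frac{u-t}h\Big),
$$

taken to be zero off the support of the numerator, satisfies $0\le q\lesssim\varepsilon$.

We now change the conditional law of $\xi$ given $L$. For $x\in[1/2,1]$ and $v\in[\sqrt h,2\sqrt h]$, move the mass

$$
h^{-1/2}q\big(T(x),T(x+v)\big)\,dx\,dv
$$

from the level $x+v$ to the level $x$. At any level the conditional density of $\xi$ changes by $O(\varepsilon)$. It changes only at levels in $(0,2)$ that are first reached during $[t-h,t+h]$. For small $\varepsilon_0$ this defines a threshold model $P_1$ in which $L$ is still Brownian motion.

By the strong Markov property, the expected mass moved from times $du$ to times $ds$ is $q(s,u)p(s,u)\,ds\,du$. Hence the density of $T$ at $s$ changes by

$$
\varepsilon\psi((t-s)/h)-\varepsilon\psi((s-t)/h).
$$

It follows that $P_0,P_1\in\mathcal M_\beta(\kappa)$ for large $\kappa$, and that their values of $S(t)$ differ by $\varepsilon h=\varepsilon_0h^\beta$.

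The two versions of $P(T\le c\mid L)$ agree for $|c-t|>h$. For the other $c$ they differ by at most a multiple of $\varepsilon(\bar L_{t+h}-\bar L_{t-h})$. Under $P_0$ we have $F_c\bar F_c\ge2/9$. By Jensen's inequality and (3.3), the chi-square divergence between the laws of one observation is therefore at most a multiple of

$$
\varepsilon^2h\cdot h^{3/2}=\varepsilon_0^2h^{2\beta+1/2}=\varepsilon_0^2/n .
$$

Le Cam's two-point bound completes the proof. ∎

For $\beta=1$ the theorem shows that $n^{-2/5}$ is also the minimax rate of point estimation. For $\beta=2$ the classical rate $n^{-2/5}$ becomes $n^{-4/9}$. Unlike the coverage of $J_n$, the risk bound for $\hat S_n(t)$ relies on (3.1).

### 3.3 Fractional Markers

**Theorem 3.3** *Let $L$ be fractional Brownian motion with Hurst index $H\in(0,1)$. Assume (3.1), and assume that $S$ is differentiable at $t$. Let $J_n$ be the valid interval for the process (3.2), with $h=n^{-1/(2+H)}$ and $M=nh$. Then, for a constant $c_H$,*

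$$
E|J_n|\lesssim n^{-1/(2+H)}(\log n)^{c_H}.
$$

*If also (3.6) holds and $S'(t)<0$, then $\rho_n\gtrsim n^{-1/(2+H)}(\log n)^{-c_H}$.*

*Proof.* By Lemmas 5.1 and 5.3, (3.3) holds with $\ell$ a power of $\log n$. The proof of Theorem 3.1 now gives $b(Y)\lesssim h$, $e(Y)\lesssim\ell h^{-H}$, $E\pi\asymp h$ and $\|m\|^2\lesssim\ell h^{2+H}=\ell/n$. Apply Theorem 2.1 and Lemma 2.3. ∎

So rougher markers give faster rates. The index $H$ is the Hausdorff dimension of the set of record times (Benigni et al., 2018). In the exponent $1/(2+H)$ it takes the place of the dimension of the time axis.

### 3.4 Preliminary Estimators

We indicate the changes when $g$ is unknown. Let $\bar G_c=1-\int_0^cg_s\,ds$. Let $g_n,\bar G_n,F_n$ be adapted estimators computed from an independent sample, with $g_n,\bar G_n\ge\eta$ on $I$ and $0\le F_n\le1$. Uniform norms below are taken over $c\in I$ and over covariate paths.

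In $\hat S_n(t)$ replace the summand by

$$
\frac{\dot R_C\,(F_{n,C}-\Delta)}{g_{n,C}}+\int_0^C\frac{\dot R_c\,(1-F_{n,c})}{\bar G_{n,c}}\,dc .
$$

Given the preliminary estimators, its second moment is again at most a multiple of $E\int\dot R^2$. Its expectation exceeds $ER_T$ by

$$
E\int\dot R\,(F_n-F)\Big(\frac g{g_n}-1\Big)dc+E\int\dot R\,(1-F_n)\Big(\frac{\bar G}{\bar G_n}-1\Big)dc .
$$

By (3.3) we have $E\int|\dot R|\lesssim1$. The rate of Theorem 3.2 is therefore retained, in probability, if

$$
\|F_n-F\|_\infty\|g_n-g\|_\infty+\|\bar G_n-\bar G\|_\infty=O_P(n^{-2\beta/(4\beta+1)}).
$$

For the intervals of Theorems 3.1 and 3.3, note that the process (3.2) has total variation $O(\log n)$ on every path. On the event $\|g_n-g\|_\infty\le\varepsilon_n$, substituting $g_n$ for $g$ moves the expectations of $\phi_\pm$ by $O(\varepsilon_n\log n)$. Widening the interval by this amount preserves its conditional coverage on that event. The widening is negligible if $\varepsilon_n$ is within logarithmic factors of $n^{-1/2}$.

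## 4 Announced Exposures

Suppose that the event can occur only at isolated exposures, such as transfusions, and that these are recorded. The rate then depends on how long in advance the exposures are known.

Announcements arrive at the points $s_i$ of a Poisson process of rate one on $(0,\infty)$. At time $s_i$ the covariate process records a notice period $N_i$, and the exposure follows at $u_i=s_i+N_i$. The $N_i$ are independent of each other and of the $s_i$, with $P(N_i\le x)=x^\gamma$ on $[0,1]$. The value $\gamma=0$ means that $N_i=0$. Independently of $L$, a subject has $T=0$, $T=\infty$ or $T=\min_iu_i$, each with probability $1/3$. Then $F_c\in\{1/3,2/3\}$, so that Theorem 2.2 applies, and $S'(t)<0$.

**Theorem 4.1** *In this model $\rho_n\asymp n^{-(1+\gamma)/(3+\gamma)}$ if $0\le\gamma<1$, and $\rho_n\asymp\sqrt{\log n/n}$ if $\gamma\ge1$.*

*Proof.* The pairs $(u_i,N_i)$ form a Poisson process with intensity $1\{x\le u\}\,du\,P(N_1\in dx)$. Let $0<\lambda<h$ and $d_i=N_i\wedge|u_i-t|$, and define

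$$
Y_s=\Big(1-\frac{|s-t|}h\Big)^+\wedge\ \min\Big\{\frac{|s-u_i|}{d_i}:\ |u_i-t|\le h,\ d_i\ge\lambda\Big\}.
$$

The $i$th notch acts only after time $u_i-d_i\ge s_i$, so $Y$ is adapted. Also $Y_t=1$. Furthermore $Y_T=0$, unless there is an $i$ with $|u_i-t|\le h$ and $d_i<\lambda$. Each notch has energy at most $2/d_i$. Hence

$$
b(Y)\le2h\lambda^\gamma+2\lambda,\qquad e(Y)\le\frac2h+4hE\frac{1\{N_1\ge\lambda\}}{N_1}+4\log\frac h\lambda .
$$

If $\gamma\ge1$, keep $h$ fixed and take $\lambda=n^{-1/2}$. Then $b(Y)\lesssim n^{-1/2}$ and $e(Y)\lesssim\log n$. Proposition 2.4 gives the matching lower bound.

If $\gamma<1$, take $\lambda=n^{-2/(3+\gamma)}$ and $h=\lambda^{(1-\gamma)/2}$. Then $b(Y)\lesssim\lambda^{(1+\gamma)/2}$ and $e(Y)\lesssim\lambda^{(\gamma-1)/2}$, which gives the upper bound.

For the lower bound let $\pi$ indicate that $T$ is an exposure in $(t,t+h]$ with notice at most $\lambda$. Then $E\pi\asymp h\lambda^\gamma=\lambda^{(1+\gamma)/2}$. For $t\le c\le t+h$, separating the exposures announced after $c$ from those announced before gives

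$$
m_c\le h\lambda^\gamma+\#\{i:c-\lambda<s_i\le c,\ N_i\le\lambda\}.
$$

The count is Poisson with mean $\lambda^{1+\gamma}$. Therefore $\|m\|^2\lesssim h(h^2\lambda^{2\gamma}+\lambda^{1+\gamma})=2/n$, and Lemma 2.3 applies. ∎

Thus both bounds in Proposition 2.4 are attained, as is every power of $n$ between them. For $\gamma=0$ the events in $I$ are still confined to finitely many recorded times per subject, but the rate is $n^{-1/3}$. These times help only if they can be foreseen.

## 5 Record Times

In this section we prove (3.3). Let $A_j=\{\tau_j<\infty\}$ for $0\le j\le j_1$, and let $A_{j_1+1}$ be the whole space. These events increase with $j$. On $A_j$ let $\Gamma_j$ be the smallest number $\Gamma\ge1$ such that

$$
2|L_s-L_u|\le\Gamma\delta_j^{H/2}|s-u|^{H/2},\qquad s,u\in[\tau_j,t+2\delta_j].
$$

On the same interval $|D_s-D_u|\le\Gamma_j\delta_j^{H/2}|s-u|^{H/2}$. All estimates follow from the single condition

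$$
E\,\Gamma_j^{4/H}1_{A_j}\le\ell\,\delta_j^{1-H},\qquad0\le j\le j_1 . \tag{5.1}
$$

**Lemma 5.1** *Let $L$ have continuous paths and let (5.1) hold with $\ell\ge1$. Then $W$ is a separating process that almost surely vanishes wherever $D$ does, and (3.3) holds.*

*Proof.* Fix $j$ and a path in $A_j$ for which $\Gamma_j<\infty$ and $Z^j$ is not identically zero. Rescale time by $\delta_j$ and space by $\delta_j^H$, so that $D_{\tau_j}=1$. We claim that $D_s\ge1/(4\Gamma_j)$ at every $s\in I_j$ with $Z^j_s>0$.

Suppose not. Since $D$ is continuous and $Z^j$ is nonincreasing, there is then a time $s>\tau_j$ with $Z_s^j>0$ and $y=D_s\in(0,1/(4\Gamma_j))$. Put $d=(y/\Gamma_j)^{2/H}$. Because $|D_s-D_{\tau_j}|>y$, we have $s-\tau_j>d$. On $[s-d,s]$ we have $D\le2y$. Consequently

$$
\int_{\tau_j}^sD_u^{-4/H}\,du\ge d\,(2y)^{-4/H}=(4\Gamma_jy)^{-2/H}>1,
$$

which contradicts $Z_s^j>0$.

It follows that, on $I_j$, the process $Z^j$ vanishes wherever $D$ does. On the original scale it is Lipschitz on $I_j$, with constant $(4\Gamma_j)^{4/H}/\delta_j$. Its total variation is at most one, and therefore

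$$
\int_{I_j}(\dot Z^j)^2\le\delta_j^{-1}(4\Gamma_j)^{4/H}1_{A_j}.
$$

Outside $A_{j+1}$ we have $\chi_{j+1}Z^{j+1}=1$ on $I_j$, and hence $W=1$ on $I_j$. Almost everywhere, the derivative of a maximum of finitely many absolutely continuous functions equals the derivative of any function that attains the maximum. Thus the $j$th term contributes to $\dot W$ only on $A_{j+1}$, and

$$
\int\dot W^2\lesssim\sum_{j=1}^{j_1}\frac{1_{A_{j+1}}+\Gamma_j^{4/H}1_{A_j}}{\delta_j},\qquad\int|\dot W|\le3\sum_{j=1}^{j_1}1_{A_{j+1}} .
$$

Taking expectations and summing the geometric series gives $e(W)\lesssim\ell h^{-H}$ and $E\int|\dot W|\lesssim\ell$. Also $P(W\not\equiv1\text{ on }I_0)\le P(A_1)\lesssim\ell h^{1-H}$.

Finally, $\bar L$ is constant on $I_0$ until time $\tau_0$. Hence $\bar L_{t+h}-\bar L_{t-h}\le\Gamma_0h^H1_{A_0}$, which gives the last bound in (3.3). ∎

**Lemma 5.2** *Under (3.4) and (3.5), condition (5.1) holds for $H=1/2$, with $\ell$ depending only on $\kappa$, $I$, $t$ and $\delta^*$.*

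*Proof.* Write $\tau=\tau_j$ and $\delta=\delta_j$, and condition on $\mathcal G_\tau$ on the event $A_j$. By the Burkholder–Davis–Gundy inequality, the increments of $L$ between the times $\tau+u$ and $\tau+v$ in $I$ have conditional eighth moments $O(|u-v|^4)$. Kolmogorov's criterion, applied after Brownian rescaling, gives $E(\Gamma_j^8\mid\mathcal G_\tau)\lesssim1$. It remains to show that $P(A_j)\lesssim\sqrt\delta$, and it suffices to do so for small $\delta$.

Let $X=\int_\tau^{\tau+\lambda\delta}\sigma_s\,dB_s$, for a constant $\lambda$ to be chosen. Conditionally, $X$ has mean zero, second moment at least $\lambda\delta/\kappa^2$, and fourth moment $O(\kappa^4\lambda^2\delta^2)$. By Hölder's inequality,

$$
E(X^+\mid\mathcal G_\tau)=\tfrac12E(|X|\mid\mathcal G_\tau)\ge c_\kappa\sqrt{\lambda\delta}.
$$

Choose $\lambda=9/c_\kappa^2$. Let $\delta$ be so small that $\kappa\lambda\delta\le\sqrt\delta$ and $t+(\lambda+2)\delta\le t_1$. Since $D_\tau\le\sqrt\delta$, we have

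$$
\bar L_{\tau+\lambda\delta}-\bar L_\tau\ge X^+-\kappa\lambda\delta-\sqrt\delta,
$$

and the right side has conditional expectation at least $\sqrt\delta$. By (3.5),

$$
\sqrt\delta\,P(A_j)\le E(\bar L_{t+(\lambda+2)\delta}-\bar L_{t-2\delta})\le\kappa(\lambda+4)\delta .\qquad ∎
$$

**Lemma 5.3** *For fractional Brownian motion with Hurst index $H$ and small $h$, condition (5.1) holds with $\ell$ a fixed power of $\log(1/h)$.*

*Proof.* Corollary 2 of Aurzada (2011) states that $P(\bar L_1\le x)\le x^{(1-H)/H}|\log x|^c$ for a constant $c$ and all small $x$. By time reversal and self-similarity, $D_t$ is distributed as $t^H\bar L_1$. Hence

$$
P(D_t\le x)\lesssim x^{(1-H)/H}(1+|\log x|)^c,\qquad x>0 .
$$

Define $\Gamma'_j\ge\Gamma_j$ in the same way as $\Gamma_j$, but on all of $I_j$. Its distribution does not depend on $j$ or $h$, and it has Gaussian tails by Fernique's theorem. On $A_j$ we have $D_t\le3\Gamma'_j\delta_j^H$. Therefore, for every $y\ge1$,

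$$
E\,\Gamma_j^{4/H}1_{A_j}\le y^{4/H}P(D_t\le3y\delta_j^H)+E(\Gamma_j')^{4/H}1\{\Gamma_j'>y\}.
$$

Take for $y$ a large multiple of $\sqrt{\log(1/h)}$. The first term is then at most $\delta_j^{1-H}$ times a power of $\log(1/h)$. The second is $O(h)=O(\delta_j^{1-H})$. ∎
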